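# From Bayesian Networks to Sets of Probability Measures: A Converse for Continuous, Finite-Dimensional Plausibility

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous conditional plausibility measures on nonatomic spaces are considered, with values in a partially ordered subset of $\mathbb R^k$. No sum rule, product rule, or comparability of values is assumed. It is shown that if d-separation is sound for the networks read off the tables of such a measure, then the measure is a function of at most $k$ probability measures. If, in addition, the plausibility of an event determines that of its complement, and the unconditional values fill all $k$ dimensions, then it is a recoding of a probability with values in a commutative algebra. Among the measures that fill all $k$ dimensions, those that obey a qualitative sign rule are, up to isomorphism, exactly the sets of $k$ probability measures, ordered pointwise.

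## 1. Introduction

Bayesian networks are meant to record judgments of relevance that are more basic than any numerical calculus (Pearl, 1988). Halpern (2001) supported this view by showing that they can be used with every *algebraic* conditional plausibility measure, that is, one with analogues of addition and multiplication. His most interesting example is a set $\mathcal P$ of probability measures. The usual summary of $\mathcal P$ by lower probabilities is not algebraic. The measure $\mathrm{Pl}_{\mathcal P}$, which lists the probability according to each member of $\mathcal P$ and orders the lists pointwise, is. He left open whether the algebraic conditions are necessary.

My concern here is that converse. Suppose that we measure uncertainty by $k$ real numbers, allow values to be incomparable, and condition by any continuous rule we like. If we want to use Bayesian networks, what can the numbers be?

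I consider two requirements. The *deletion rule* says that if the table for $X$ does not depend on a parent $Y$, then $X$ and $Y$ are independent given the other parents. It is equivalent to the soundness of d-separation for networks read off the tables. The *sign rule* is its ordinal form: if $U$ is at least as plausible given $V$ as given $\overline V$, then learning $V$ favors $U$, and the comparison survives the exchange of $U$ and $V$. For continuous measures on nonatomic spaces, I prove the following.

1. The deletion rule forces addition. The measure is a function of at most $k$ countably additive probability measures. In particular, a conjugate pair of lower and upper values, under any continuous conditioning rule, must be a function of a single probability measure.
2. Suppose also that plausibilities determine those of complements, and that the measure is *full*, meaning that its unconditional values use all $k$ dimensions. Then the deletion rule forces multiplication as well: conditioning is division in a commutative real algebra.
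3. Under the sign rule, comparisons given a fixed event are those of some $\mathrm{Pl}_{\mathcal P}$. A full measure satisfies the sign rule iff it is isomorphic to some $\mathrm{Pl}_{\mathcal P}$. The set $\mathcal P$ then has exactly $k$ members and is unique, not merely unique up to convex hull.

These results can be viewed as a form of Cox's theorem without functional equations and without comparability. Cox (1946) and Paris (1994) assume real values and a function that computes the plausibility of a conjunction; see (Halpern, 1999) for the further assumptions required. Villegas (1964) assumes a total order that is preserved by disjoint unions, and Bolker (1966) a total order with an averaging property.

Work that allows incomparability has generally built the arithmetic into the axioms. Koopman (1940) postulates ordinal forms of the product rule. Ríos Insua (1992) and Alon and Lehrer (2014) obtain sets of unconditional measures from cancellation axioms. Westerbaan, Westerbaan, and van de Wetering (2020) start with a sum and a product. Van Horn (2017) avoids both functional equations and comparability, but his invariance assumptions single out uniform counting. Closest to the present paper is that of Wilson (1994), who derives the semi-graphoid properties from essentially the deletion rule, and remarks on the difficulty of finding natural conditions that make irrelevance symmetric. The results here run in the opposite direction, and help explain that difficulty.

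The main obstacle is that, without a total order, there is no intermediate value theorem to produce events of equal plausibility. A rule about independence might then hold simply because nothing is independent. I use the Borsuk–Ulam theorem to show that this cannot happen.

Section 2 gives the definitions, and Section 3 introduces the two rules. Section 4 states the representation theorems. Section 5 examines their assumptions, and Section 6 concludes. The main proofs are in the appendix.

## 2. Conditional Plausibility

### 2.1 Conditional Plausibility Spaces

I use the framework of Halpern (2001). A *conditional plausibility space* (cps) consists of a set $W$, an algebra $\mathcal F$ of events, a collection $\mathcal F'\subseteq\mathcal F$ of conditioning events that contains $W$, and a function $\mathrm{Pl}:\mathcal F\times\mathcal F'\to D$. Here $D$ is partially ordered, with least element $\bot$ and greatest element $\top\ne\bot$. The requirements are these.

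CPl1. $\mathrm{Pl}(\emptyset|V)=\bot$.

CPl2. $\mathrm{Pl}(W|V)=\top$.

CPl3. $\mathrm{Pl}(U|V)\le\mathrm{Pl}(U'|V)$ whenever $U\subseteq U'$.

CPl4. $\mathrm{Pl}(U|V)=\mathrm{Pl}(U\cap V|V)$.

Write $\mathrm{Pl}(U)$ for $\mathrm{Pl}(U|W)$, and call $U$ *null* if $\mathrm{Pl}(U)=\bot$. All cps's in this paper are *standard*: $\mathcal F'$ is the set of non-null events.

Halpern's algebraic cps's have operations $\oplus$ and $\otimes$ on $D$ that satisfy

Alg1. $\mathrm{Pl}(U\cup U'|V)=\mathrm{Pl}(U|V)\oplus\mathrm{Pl}(U'|V)$ for disjoint $U,U'$,

Alg2. $\mathrm{Pl}(U\cap V|V')=\mathrm{Pl}(U|V\cap V')\otimes\mathrm{Pl}(V|V')$,

together with distributivity (Alg3) and ordered cancellation (Alg4). I assume none of these.

If $\mathcal P$ is a set of probability measures with the same null sets, then $\mathrm{Pl}_{\mathcal P}(U|V)=(\mu(U|V))_{\mu\in\mathcal P}$, ordered pointwise. Probability measures are always countably additive. Two measures Pl and $\mathrm{Pl}'$ are *isomorphic* if they have the same domain, and $\mathrm{Pl}(U|V)\le\mathrm{Pl}(U'|V')$ iff $\mathrm{Pl}'(U|V)\le\mathrm{Pl}'(U'|V')$.

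### 2.2 Continuity and Dimension

Write $U_j\to U$ if the indicator functions converge outside a null event.

**Definition 2.1:** Pl is *continuous in* $\mathbb R^k$ if $\mathcal F$ is a $\sigma$-algebra and the following conditions hold.

Cont1. $D\subseteq\mathbb R^k$, and the relation $\le$ is closed in $D\times D$.

Cont2. A countable union of null events is null.

Cont3. There is a measurable $T:W\to[0,1]$ such that $\{T=t\}$ is null for all $t$.

Cont4. If $U_j\to U$, $V_j\to V$, and $V_j,V\in\mathcal F'$, then $\mathrm{Pl}(U_j|V_j)\to\mathrm{Pl}(U|V)$. ∎

The order need not be related to the coordinates of $\mathbb R^k$. Cont3 is the nonatomicity assumption; it holds, for example, on the Borel sets of an interval if points are null. No reference measure is assumed. By Cont4, events that differ by a null event are interchangeable, and I identify them.

**Definition 2.2:** Pl *has a negation* if $\mathrm{Pl}(\overline U|V)$ is a function of $\mathrm{Pl}(U|V)$. A measure that is continuous in $\mathbb R^k$ is *full* if there are events $U_t$, $t\in[0,1]^k$, with pairwise distinct plausibilities, such that $t_j\to t$ implies $U_{t_j}\to U_t$. ∎

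Suppose that $\mathcal P$ consists of $k$ nonatomic probability measures with the same null sets. Then $\mathrm{Pl}_{\mathcal P}$ is continuous in $\mathbb R^k$ and has a negation. If the measures are linearly independent, it is also full. To see this, choose $k$ disjoint events whose probability vectors are linearly independent. By Lyapunov's convexity theorem, each can be grown continuously from $\emptyset$, at the same proportional rate under all the measures.

The pair consisting of the lower and upper conditional probabilities of such a $\mathcal P$, ordered coordinatewise, is continuous in $\mathbb R^2$ and has a negation.

## 3. Two Rules for Bayesian Networks

### 3.1 Deleting an Edge

The variables in a network are measurable and have finite range. As in (Halpern, 2001), $I^{rv}(X,Y|Z)$ means that $\mathrm{Pl}(x|y,z)=\mathrm{Pl}(x|z)$ and $\mathrm{Pl}(y|x,z)=\mathrm{Pl}(y|z)$, each whenever its left side is defined. Here $x$ abbreviates the event $X=x$, and so on.

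Del. If, for all $x$ and $z$, $\mathrm{Pl}(x|y,z)$ is the same for all $y$ for which it is defined, then $I^{rv}(X,Y|Z)$.

Say that a dag on variables $X_1,\ldots,X_r$, listed in topological order, *has tables* if $\mathrm{Pl}(x_i|x_1,\ldots,x_{i-1})$, where defined, depends only on $x_i$ and the values of the parents of $X_i$.

**Proposition 3.1:** *A continuous measure satisfies Del iff d-separation implies $I^{rv}$ in every dag that has tables.*

**Proof:** The hypothesis of Del says that $Y\leftarrow Z\to X$ has tables in the order $Z,Y,X$. This gives the "if" direction.

The converse is essentially Proposition 2 of (Wilson, 1994). Under Del, the first of the two equations defining $I^{rv}$ implies the second. Symmetry holds by definition, and contraction follows by chaining two instances of the first equation. If $\mathrm{Pl}(x|y,y',z)=\mathrm{Pl}(x|z)$ throughout, then Del shows that this value is also $\mathrm{Pl}(x|y,z)$. This gives decomposition and weak union, so $I^{rv}$ is a semi-graphoid.

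In a dag that has tables, Del makes each node independent of its other predecessors given its parents. For any semi-graphoid, these statements imply all the d-separation statements (Verma & Pearl, 1988). ∎

Probability measures and ranking functions satisfy Del, as does $\mathrm{Pl}_{\mathcal P}$. Del is not a consequence of Alg1–4, however. Halpern's notion of compatibility assumes independence in both directions at the outset, while a table supplies only one. Possibility measures with min-based conditioning are algebraic, but can violate Del.

It is convenient to restate the rule. For disjoint events $A_1,\ldots,A_r$ with non-null union $A$, define their *profile* by
$$[A_1:\cdots:A_r]=(\mathrm{Pl}(A_1|A),\ldots,\mathrm{Pl}(A_r|A)).$$
An *array* is a finite matrix of pairwise disjoint events with non-null union. Let $Z$ indicate the union, and let $X$ and $Y$ be the row and column indices, constant outside the union. Applying Del in both orders gives the following.

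$(*)$ The non-null columns of an array have a common profile iff the non-null rows do. In that case, merging the columns preserves their profile, and merging the rows preserves theirs.

### 3.2 The Sign of an Edge

Qualitative probabilistic networks label edges with signs (Wellman, 1990). Between binary variables, the sign is unchanged when the edge is reversed. The next rule combines this property with the sandwich principle of Pearl (1990). Let $\bowtie$ stand for either $\le$ or $\ge$.

Sign. If $\mathrm{Pl}(U|V\cap Z)\bowtie\mathrm{Pl}(U|\overline V\cap Z)$, with both sides defined, then

(a) $\mathrm{Pl}(U|V\cap Z)\bowtie\mathrm{Pl}(U|Z)$;

(b) $\mathrm{Pl}(V|U\cap Z)\bowtie\mathrm{Pl}(V|\overline U\cap Z)$, provided that both sides are defined.

Nothing is required when the two initial values are incomparable. Every probability measure satisfies Sign, and hence so does $\mathrm{Pl}_{\mathcal P}$.

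**Lemma 3.2:** *For continuous measures, Sign implies Del. Indeed, the version of Sign with $=$ in place of $\bowtie$ suffices.*

**Proof:** Fix a value of the conditioning variable, and consider the corresponding array, with union $Z$. Suppose that its non-null columns have the same profile. Let $U$ be the union of a row. By (a), $U$ has the same plausibility given any non-null union of columns, including $Z$.

Now let $U$ be non-null, and let $V$ be the union of a column. We need $\mathrm{Pl}(V|U)=\mathrm{Pl}(V|Z)$. This is trivial if $V$, $Z-V$, or $Z-U$ is null. Otherwise, (b) gives $\mathrm{Pl}(V|U)=\mathrm{Pl}(V|Z-U)$, and (a) completes the proof. ∎

## 4. Representation Theorems

### 4.1 Addition

The first theorem requires neither negation nor fullness.

**Theorem 4.1:** *Suppose that Pl is continuous in $\mathbb R^k$ and satisfies Del. Then there are $n\le k$ linearly independent probability measures $\mu_1,\ldots,\mu_n$, each with the same null events as Pl, such that the following hold for $m=(\mu_1,\ldots,\mu_n)$.*

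*(a) $\mathrm{Pl}(U|V)=\Phi(m(U\cap V),m(V-U))$, for a function $\Phi$ satisfying $\Phi(ta,tb)=\Phi(a,b)$ for $t>0$.*

*(b) $\mathrm{Pl}(U|V)=\mathrm{Pl}(U'|V)$ and $\mathrm{Pl}(\overline U|V)=\mathrm{Pl}(\overline{U'}|V)$ both hold iff $\mu_i(U|V)=\mu_i(U'|V)$ for all $i$.*

**Proof:** See the appendix. ∎

Part (a) says that Pl contains no information beyond that in the measures. Part (b) says that it cannot discard any of their distinctions, as taking a minimum or maximum would. This has a strong consequence for lower probabilities, belief functions, and other representations by intervals.

**Corollary 4.2:** *Let $L$ take values in $[0,1]$. Suppose that $\mathrm{Pl}(U|V)=(L(U|V),\,1-L(\overline U|V))$, ordered coordinatewise, is continuous in $\mathbb R^2$ and satisfies Del. Then $L(U|V)=g(\mu(U|V))$ for some function $g$ and a single probability measure $\mu$.*

**Proof:** See the appendix. ∎

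### 4.2 Multiplication

Theorem 4.1 leaves open how values with different conditioning events are related. For full measures with a negation, that too is determined.

**Theorem 4.3:** *Suppose that Pl is continuous in $\mathbb R^k$, is full, and has a negation. Then Pl satisfies Del iff there are a $k$-dimensional commutative, associative real algebra $\mathbb A$ with unit and a countably additive $m:\mathcal F\to\mathbb A$ such that $m(W)=1$, $m(V)$ is zero for null $V$ and invertible otherwise, and*
$$\mathrm{Pl}(U|V)=\mathrm{Pl}(U'|V')\quad\text{iff}\quad \frac{m(U\cap V)}{m(V)}=\frac{m(U'\cap V')}{m(V')}.$$

**Proof:** See the appendix. ∎

Thus the range of Pl embeds in $\mathbb A$, and Alg1 and Alg2 hold with the operations of $\mathbb A$. Associativity, commutativity, and distributivity are all conclusions.

### 4.3 Order

The sign rule determines the order as well. For a fixed conditioning event, fullness is not needed.

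**Theorem 4.4:** *Suppose that Pl is continuous in $\mathbb R^k$ and satisfies Sign. Then Pl has a negation. Moreover, there is a set $\mathcal P$ of probability measures, with the same null events as Pl and spanning a space of dimension at most $k$, such that*
$$\mathrm{Pl}(U|V)\le\mathrm{Pl}(U'|V)\quad\text{iff}\quad \mathrm{Pl}_{\mathcal P}(U|V)\le\mathrm{Pl}_{\mathcal P}(U'|V).$$

**Theorem 4.5:** *Suppose that Pl is continuous in $\mathbb R^k$ and full. Then Pl satisfies Sign iff it is isomorphic to $\mathrm{Pl}_{\mathcal P}$ for a set $\mathcal P$ of probability measures with the same null events as Pl. This set is unique, and consists of exactly $k$ linearly independent measures.*

**Proof:** See the appendix for both theorems. ∎

Since $\mathrm{Pl}_{\mathcal P}$ is algebraic (Halpern, 2001, Proposition 3.2), Sign implies all of Alg1–4 for full continuous measures. The uniqueness statement also supports Halpern's refusal to assume convexity. If $k>1$, the set $\mathcal P$ is not convex, and replacing it by its convex hull destroys the isomorphism.

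## 5. The Role of the Assumptions

Continuity cannot simply be omitted. On $[0,1]$, let $\mathrm{Pl}(U|V)$ be 1 if $U\cap V$ has positive Lebesgue measure, and 0 otherwise. This measure satisfies Del and Cont1–3, but not the conclusion of Theorem 4.1.

The next example shows that Del cannot replace Sign in Theorem 4.5.

**Example 5.1:** On $[0,1]$, let $m(A)=\int_A e^{it/2}\,dt$ and $\mathrm{Pl}(U|V)=m(U\cap V)/m(V)\in\mathbb C$. Order the range by $z\le z'$ iff $|\mathrm{Im}(z'-z)|\le\mathrm{Re}(z'-z)$. CPl3 holds because every nonzero value has argument in $[-1/2,1/2]$.

This measure is continuous in $\mathbb R^2$, has a negation, and satisfies Del. The events $[0,s]\cup[1-t,1]$, for $s,t\le1/3$, show that it is full. It is not isomorphic to any $\mathrm{Pl}_{\mathcal P}$: by the uniqueness argument for Theorem 4.5, a member of $\mathcal P$ would give a unital algebra homomorphism from $\mathbb C$ to $\mathbb R$. ∎

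Fullness cannot be dropped from Theorem 4.3. In fact, without it, d-separation can be sound although Alg1 fails.

**Example 5.2:** On $[0,1]$, let $\mu_1$ and $\mu_2$ have densities $1$ and $t+1/2$, and let $m=(\mu_1,\mu_2)$. For $a=m(U\cap V)$ and $b=m(V-U)$, put
$$p_i=\frac{a_i}{a_i+b_i},\qquad \theta=\frac{a_2+b_2}{a_1+b_1},\qquad \delta=|p_1-p_2|\,\frac{(a_1-a_2)^++(b_1-b_2)^+}{a_1+b_1}.$$
Define $\mathrm{Pl}(U|V)=(p_1,p_2,\delta,\delta\theta)$. Order the range by $x\le x'$ iff $\|x'-x\|\le M(x_1'-x_1)$. The ratio of the densities lies in $[1/2,3/2]$, so CPl3 holds for large $M$. The measure is continuous in $\mathbb R^4$ and has a negation.

Suppose that the columns $(a,b)$ and $(c,d)$ give the same value, other than $\bot$ or $\top$. There are three cases.

- If $\delta>0$, the columns are proportional.
- If $p_1=p_2$, the rows are proportional.
- Otherwise, all four vectors lie in the half-plane $x_2\ge x_1$, where $\delta$ vanishes and Pl just records the two probabilities.

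In each case, merging the columns preserves the value, and the two rows give equal values. The values $\bot$ and $\top$ are trivial to handle, so Lemma 3.2 gives Del.

Now let $A_1,A_2,A_3$ be disjoint intervals of the same small length, on which $\mu_2$ has mean densities $1.3$, $1.4$, and $0.9$. Choose $A_1',A_2',A_3'$ in the same way, with these densities multiplied by $1.05$. Call the two unions $V$ and $V'$. Then $\mathrm{Pl}(A_i|V)=\mathrm{Pl}(A_i'|V')$ for $i=1,2$, with $\delta=0$. But $\mathrm{Pl}(A_1\cup A_2|V)\ne\mathrm{Pl}(A_1'\cup A_2'|V')$, since here $\delta>0$ and the values of $\theta$ differ. Thus no operation satisfies Alg1. ∎

## 6. Conclusion

The representation $\mathrm{Pl}_{\mathcal P}$ was introduced as one way of using Bayesian networks with imprecise probabilities. I have shown that, among full continuous measures, it is the only one that obeys the sign rule. Even without fullness, soundness of d-separation forces a continuous measure to be built from finitely many probability measures. On the reading of soundness used here, this also answers the question of necessity for the sum and product rules. They are necessary for full continuous measures with a negation, and the sum rule can fail without fullness.

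The theorems do not apply to finite spaces, to ranking functions, or to sets of measures that disagree about null events. I also do not know whether, without fullness, Sign implies isomorphism with $\mathrm{Pl}_{\mathcal P}$ for a possibly infinite $\mathcal P$. Theorem 4.4 gives this only for comparisons with a common conditioning event.

## Appendix A. Proofs

I use three classical theorems.

- *Borsuk–Ulam:* a continuous map from the sphere $S^N$ to $\mathbb R^N$ takes the same value at some pair of antipodal points.
- *Invariance of domain:* a continuous injection from a nonempty open subset of $\mathbb R^p$ into $\mathbb R^q$ requires $p\le q$, and is an open map if $p=q$.
- *Lyapunov:* a nonatomic, countably additive measure with values in $\mathbb R^p$ has convex range.

In Lemmas A.1–A.4, Pl is continuous in $\mathbb R^k$ and satisfies Del. After applying a homeomorphism, we may assume that $D$ is bounded. Juxtaposition of events denotes intersection.

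The path $t\mapsto\mathrm{Pl}(T\le t)$ is continuous and runs from $\bot$ to $\top$, so it takes a third value. Hence $W$ splits into two non-null events. All finite algebras below are taken, by refinement if necessary, to have at least two non-null atoms.

A *coin* for a finite algebra $\mathcal A\subseteq\mathcal F$ is an event $H$ such that $\mathrm{Pl}(H)=\mathrm{Pl}(\overline H)$ and $[AH:A\overline H]=[H:\overline H]$ for all non-null $A\in\mathcal A$. Both $AH$ and $A\overline H$ are then non-null, since a pair with a null member has profile $(\top,\bot)$ or $(\bot,\top)$. By $(*)$, it suffices to check the condition on atoms. Also by $(*)$, disjoint members of $\mathcal A$ with non-null union satisfy
$$[A_1H:\cdots:A_rH]=[A_1\overline H:\cdots:A_r\overline H]=[A_1:\cdots:A_r].\tag{1}$$

The parametrization in the next proof is the one used for the Hobby–Rice theorem and for necklace splitting (Hobby & Rice, 1965; Alon & West, 1986).

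**Lemma A.1:** *Every finite algebra, with non-null atoms $A_1,\ldots,A_r$, has a coin $H$ such that $[A_iH:\overline{A_i}]=[A_i\overline H:\overline{A_i}]$ for all $i$.*

**Proof:** Let $N=k(3r+1)$. Given $z\in S^N$, cut $[0,1]$ into consecutive intervals of lengths $z_0^2,\ldots,z_N^2$. Let $H_z$ be the event that $T$ lies in an interval with $z_i>0$. By Cont3, $H_{-z}=\overline{H_z}$, and $H_z$ depends continuously on $z$.

Map $z$ to the vector in $\mathbb R^N$ consisting of $\mathrm{Pl}(H_z)$, the $r$ profiles $[A_iH_z:\overline{A_i}]$, and
$$\|\mathrm{Pl}(H_z)-\bot\|\cdot[A_1H_z:\cdots:A_rH_z].$$
Take the last block to be zero if $H_z$ is null. The map is continuous, by Cont4 and the boundedness of $D$.

Choose $z$ with the same image as $-z$, and put $H=H_z$. Then $\mathrm{Pl}(H)=\mathrm{Pl}(\overline H)$, so neither event is null, and the two scalar factors are equal and nonzero. The columns $(A_iH)_i$ and $(A_i\overline H)_i$ therefore have the same profile. By $(*)$, $H$ is a coin. The middle blocks give the additional equalities. ∎

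**Lemma A.2:** *There is an equivalence relation $\approx$ on events with the following properties.*

*(a) If $B$ is non-null and disjoint from $A\cup A'$, then $A\approx A'$ iff $[A:B]=[A':B]$. Also, $A\approx\emptyset$ iff $A$ is null.*

*(b) If $H$ is a coin for an algebra containing $A$ and $A'$, then $A\approx A'$ iff $AH\approx A'H$.*

*(c) If $(A_i)$ and $(A_i')$ are each finite disjoint families and $A_i\approx A_i'$ for all $i$, then their unions are equivalent, and their profiles are equal when defined.*

*(d) Every finite algebra has a* fair *coin, that is, one with $AH\approx A\overline H$ for all its members $A$.*

*(e) If $A$ is partitioned into $A_1\approx A_2$, and $A'$ into $A_1'\approx A_2'$, then $A\approx A'$ iff $A_1\approx A_1'$.*

**Proof:** Let $H$ be a coin for an algebra $\mathcal A$ containing $A$ and $A'$. Write $A\approx_HA'$ if both events are null or $[AH:A'\overline H]=[H:\overline H]$. Notice that $A\approx_H\emptyset$ iff $A$ is null.

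Suppose that $B\in\mathcal A$ is non-null and disjoint from $A\cup A'$. Apply $(*)$ and (1) to
$$\begin{pmatrix}AH&A'\overline H\\ BH&B\overline H\end{pmatrix}.$$
We get that $A\approx_HA'$ iff $[A:B]=[A':B]$. Any finitely many events have a common coin, so the latter equality does not depend on the choice of $B$. Denote it by $A\sim A'$. This relation is defined whenever the complement of $A\cup A'$ is non-null, and then agrees with every $\approx_H$.

For arbitrary $A$ and $A'$, we have
$$A\approx_HA'\quad\text{iff}\quad AH\sim A'H.\tag{2}$$
For non-null $A'$, this follows by taking $B=A'\overline H$. For null $A'$, both sides say that $A$ is null.

Let $G$ be a coin for an algebra containing $\mathcal A$ and $H$. By (1) applied to $G$, the event $H$ is a coin for the algebra generated by $\mathcal A$ and $G$. Two applications of (2), in either order, show that both $A\approx_HA'$ and $A\approx_GA'$ are equivalent to $AHG\sim A'HG$. A single $G$ can be chosen for any two coins, so $\approx_H$ does not depend on $H$. Call it $\approx$.

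For a common coin, $A\approx A'$ says that $[AH:\overline H]=[A'H:\overline H]$, so $\approx$ is an equivalence relation. Parts (a) and (b) have now been proved. For (c), apply $(*)$ and (1) to the array with rows $(A_iH,A_i'\overline H)$. Part (d) follows from Lemma A.1, (a), and (c).

For (e), take a fair coin for all the events involved. Then $A_2H\approx A_1H\approx A_1\overline H$, so $AH\approx A_1$ by (c). Likewise $A'H\approx A_1'$. Now use (b). ∎

By (a) and Cont4, $\approx$ is preserved under limits of subsets of a fixed event whose complement is non-null. This applies, in particular, to subsets of an atom of a finite algebra.

A *randomizer* for $\mathcal A$ is a measurable $R:W\to[0,1]$, with all level sets null, such that
$$A\cap\{s\le R<s+t\}\approx A\cap\{R<t\}$$
for all $A\in\mathcal A$ and $0\le s\le s+t\le1$.

**Lemma A.3:** *Every finite algebra has a randomizer. If $f:W\to[0,1]$ is simple, then the $\approx$-class of $\{R<f\}$ is the same for all randomizers $R$ of finite algebras in which $f$ is measurable.*

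**Proof:** Choose $H_j$ to be a fair coin for the algebra generated by $\mathcal A,H_1,\ldots,H_{j-1}$. Put $R=\sum_j2^{-j}1_{H_j}$. Fix a non-null atom $A$. By induction, using fairness and Lemma A.2(b), the $2^j$ cells into which the first $j$ coins divide $A$ are all equivalent.

Consider a decreasing sequence of cells $B_j$, one at each level. We have $B_j\approx B_{j-1}-B_j$, and the right side tends to $\emptyset$. Hence $\bigcap_jB_j$ is null. It follows that the level sets of $R$ are null. The required equivalence holds on $A$ for dyadic $s$ and $t$ by Lemma A.2(c), and for all $s$ and $t$ by taking limits. It extends to unions of atoms by Lemma A.2(c).

Now let $R$ and $R'$ be randomizers for the same algebra, and let $A$ be an atom. Then $A\cap\{R<t\}\approx A\cap\{R'<t\}$. This follows for $t=2^{-j}$ from Lemma A.2(e), for dyadic $t$ from Lemma A.2(c), and for all $t$ by taking limits. Taking unions over atoms gives $\{R<f\}\approx\{R'<f\}$. For different algebras, compare both randomizers with one for a common refinement. ∎

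Let $\mathcal S$ be the vector space of simple functions, identified if they agree outside a null event. Let $\mathcal S_+$ be its nonnegative cone.

**Lemma A.4:** *There is a function $\Phi(f,g)\in D$, defined for $f,g\in\mathcal S_+$ with $f+g\ne0$, with the following properties.*

*(a) $\Phi(1_{U\cap V},1_{V-U})=\mathrm{Pl}(U|V)$.*

*(b) $\Phi(tf,tg)=\Phi(f,g)$ for $t>0$.*

*(c) $\Phi$ is continuous on the functions measurable in any fixed finite algebra.*

*(d) If $f_1,\ldots,f_r\in\mathcal S_+$ have sum at most 1, then there are disjoint events $A_i\subseteq\{f_i>0\}$, with $A_i$ null iff $f_i=0$, such that*
$$\Phi\Big(\sum_{i\in I}f_i,\sum_{i\in J}f_i\Big)=\mathrm{Pl}\Big(\bigcup_{i\in I}A_i\,\Big|\bigcup_{i\in I\cup J}A_i\Big)$$
*for disjoint $I$ and $J$, whenever defined. Moreover, $\Phi(1_{A_i},1)=\Phi(f_i,1)$ and $\Phi(1,1_{A_i})=\Phi(1,f_i)$.*

**Proof:** Say that an event *realizes* $f\le1$ if it is equivalent to $\{R<f\}$. Every event realizes its own indicator. A realizer of a nonzero function is non-null, since finitely many translates of an interval cover $[0,1]$.

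If $\sum_if_i\le1$, the events
$$A_i=\{f_1+\cdots+f_{i-1}\le R<f_1+\cdots+f_i\}$$
are disjoint realizers of the $f_i$. By Lemma A.2(c), any union of disjoint realizers of some of the $f_i$ realizes their sum.

For $f+g\le1$, define $\Phi(f,g)=\mathrm{Pl}(A|A\cup B)$, where $A$ and $B$ are disjoint realizers of $f$ and $g$. This is well defined by Lemma A.2(c). It satisfies (a), the displayed identity in (d), and, by Cont4, (c).

Realize an array with $N$ columns equal to $(f/N,g/N)$. By $(*)$, $\Phi(f/N,g/N)=\Phi(f,g)$. This gives (b) for rational $t\le1$, and continuity gives it for all $t\le1$. Extend $\Phi$ to all pairs by scaling.

Finally, $A_i$ realizes both $f_i$ and $1_{A_i}$. By Lemma A.2(e), $f_i/2$ and $1_{A_i}/2$ have the same realizers. Pairing each with the constant $1/2$ proves the last claim. ∎

Define $[f_1:\cdots:f_r]$ to have $i$th entry $\Phi(f_i,\sum_{j\ne i}f_j)$. Parts (b) and (d) of Lemma A.4 transfer $(*)$ to arrays of functions, with sums in place of unions. They transfer CPl3 in the form $\Phi(f,g+h)\le\Phi(f+h,g)$. They also transfer Sign and negation, when these hold.

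**Proof of Theorem 4.1:** There are four steps.

*Step 1: A linear quotient.* Write $f\equiv g$ if $[f:1]=[g:1]$. An array with two equal columns $(h,1)$ shows that $[h:h]=[1:1]$ for $h\ne0$. The array with columns $(f,1)$ and $(g,1)$ shows that
$$f\equiv g\quad\text{iff}\quad f=g=0\ \text{ or }\ [f:g]=[1:1].$$
Thus $\equiv$ is preserved by positive scaling. Since the two entries of $[1:1]$ are equal, $f\equiv0$ only if $f=0$. If $f_i\equiv g_i$ for all $i$, then the array with rows $(f_i,g_i)$ shows that $\sum f_i\equiv\sum g_i$, and that the two tuples have the same profile.

The relation is also cancellative. If $f+h\equiv g+h$, then $Nf+h\equiv Ng+h$ by induction. Hence $f+h/N\equiv g+h/N$, and continuity gives $f\equiv g$.

It follows that $K=\{f-g:f\equiv g\}$ is a subspace of $\mathcal S$, and that $f\equiv g$ iff $f-g\in K$. Let $m:\mathcal S\to E=\mathcal S/K$ be the quotient map. Put
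$$m(A)=m(1_A),\qquad u=m(1),\qquad C=m(\mathcal S_+-\{0\}).$$
Then $C$ is a convex cone that spans $E$ and omits 0. The function $\Phi$ descends to pairs from $C\cup\{0\}$ that are not both zero. The events in Lemma A.4(d) satisfy $m(A_i)=m(f_i)$.

We also have the following cancellation property, for any index set $I$:
$$[a_1:\cdots:a_r]=[a_1':\cdots:a_r']\ \text{ and }\ \sum_{i\in I}a_i=\sum_{i\in I}a_i'\ne0\quad\text{imply}\quad a_i=a_i'\text{ for all }i.\tag{3}$$
Indeed, the nonzero rows $(a_i,a_i')$ have a common profile, and merging those in $I$ shows that it is $[u:u]$. Parts (a) and (b) of the theorem, stated in terms of $m$, now follow.

*Step 2: The dimension.* Take $p$ linearly independent elements of $C$, and let $O$ consist of their strictly positive combinations. The map
$$(a_1,\ldots,a_r)\mapsto[a_1:\cdots:a_r:u]$$
on $O^r$ is continuous by Lemma A.4(c), and injective by (3). Hence $rp\le(r+1)k$ for every $r$. Thus $n=\dim E\le k$.

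Let $C^\circ$ be the interior of $C$. Simple functions are bounded, so $u\in C^\circ$. Each point of $C^\circ$ is interior to a cone generated by a basis in $C$. Lemma A.4(c) therefore shows that $\Phi$ is continuous on $C^\circ\times C^\circ$. It also shows that $\Phi$ is continuous along every line segment in its domain.

For $x$ in a small ball about 0, put
$$\varphi(x)=\Phi(u/2+x,\,u/2-x),\qquad\psi(x)=(\varphi(x),\varphi(-x)).$$
The map $\psi$ is continuous, and it is injective by (3).

*Step 3: Countable additivity.* Suppose that $A_j\downarrow\emptyset$ but $m(A_j)\not\to0$. By Lemma A.4(d), there is an event $G$ with $m(G)=u/2$. Exchange $G$ and $\overline G$ if necessary, and pass to a subsequence, so that $\|m(A_j-G)\|\ge\epsilon$ for some small $\epsilon>0$.

Apply Lemma A.4(d) to a multiple of $1_{A_j-G}$ to obtain $B_j\subseteq A_j-G$ with $\|m(B_j)\|=\epsilon$. We may assume that $m(B_j)\to x\ne0$. Since $B_j\to\emptyset$,
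$$\psi(m(B_j))=[G\cup B_j:\overline G-B_j]\to[G:\overline G]=\psi(0).$$
Thus $\psi(x)=\psi(0)$, a contradiction.

*Step 4: Positivity.* For small $x$ and $x'$, CPl3 gives $\varphi(x)\le\varphi(x')$ whenever $x'-x\in C$. Since the order is closed, this also holds when $x'-x$ is in the closure $\overline C$. If a small $x$ and its negative both belong to $\overline C$, then $\psi(x)=\psi(0)$, so $x=0$.

The closed cone $\overline C$ therefore contains no line. Consequently, the dual space of $E$ has a basis $\ell_1,\ldots,\ell_n$ of functionals that are strictly positive on $\overline C-\{0\}$. Normalize them so that $\ell_i(u)=1$, and let $\mu_i=\ell_i\circ m$. These are the required probability measures. They are linearly independent because the vectors $m(A)$ span $E$. ∎

I keep the notation of this proof in what follows.

**Proof of Corollary 4.2:** The measure has the negation $\sigma(s,t)=(1-t,1-s)$. Thus $\varphi(-x)=\sigma(\varphi(x))$, and $\varphi$ is injective. If $n=2$, its image is a neighborhood of $\varphi(0)$, which is a fixed point of $\sigma$. The fixed points of $\sigma$ form a line, so $\varphi(x)$ is fixed for some $x\ne0$. Then $\varphi(-x)=\varphi(x)$, a contradiction. Hence $n=1$, and the result follows from Theorem 4.1(a). ∎

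**Proof of Theorem 4.3:** Suppose first that $\mathbb A$ and $m$ exist. If the non-null columns of an array agree, then its entries have measures $t_ic_j$, where $c_j$ is the measure of column $j$. Summing and dividing gives both independence equations, so Del holds.

Now assume Del. For the family in Definition 2.2, $t\mapsto m(U_t)$ is injective, and is continuous by dominated convergence. Thus $n=k$. Because of negation, $\Phi(a,b)$ determines $[a:b]$. Hence $(*)$ shows that the level sets of $\Phi$ are convex cones, and that for $a,b,c,d\in C$,
$$\Phi(a,b)=\Phi(c,d)\quad\text{iff}\quad\Phi(a,c)=\Phi(b,d).\tag{4}$$
By (3), $\Phi(\cdot,b)$ is injective for each $b\in C$.

*Step 1: Values act as linear maps.* I claim that for $a,b\in C^\circ$ there is a unique linear map $L:E\to E$ such that, for all $x,y\in C^\circ$,
$$\Phi(y,x)=\Phi(a,b)\quad\text{iff}\quad y=Lx.$$

The map $(y,x)\mapsto(\Phi(y,x),x)$ is a continuous injection of $C^\circ\times C^\circ$ into a space of the same dimension, so its image is open. The level set of $\Phi(a,b)$ in $C^\circ\times C^\circ$ is therefore the graph of a function on a nonempty open set $O$. Since the graph is a convex cone, this function is additive and positively homogeneous. It extends uniquely to a linear map $L$.

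By continuity, $O$ is also closed in the convex set $\{x\in C^\circ:Lx\in C^\circ\}$. So it is the whole set, which proves the claim. Denote the map by $L_{a,b}$.

*Step 2: The maps commute.* Let $L$ and $M$ be two such maps, and suppose that $x,Lx,Mx,LMx\in C^\circ$. Then $\Phi(LMx,Mx)=\Phi(Lx,x)$. By (4), $\Phi(LMx,Lx)=\Phi(Mx,x)$, so $LMx=MLx$. The supposition is an open condition on $x$. Hence, if it holds for one $x$, then $LM=ML$.

Put $M_c=L_{c,u}$. Taking $x=u$ shows that each $M_a$ commutes with $M_c$ for all $c$ sufficiently near $u$. We can therefore choose, one at a time, a basis $c_1,\ldots,c_k$ of $E$ such that the maps $M_{c_i}$ commute. Let $\mathbb A$ be the unital algebra that they generate. Then $\mathbb Au=E$.

A linear map that commutes with $\mathbb A$ and sends $u$ to 0 must be zero. It follows that evaluation at $u$ is a bijection from $\mathbb A$ to $E$, and that every linear map commuting with $\mathbb A$ belongs to $\mathbb A$. Identify $E$ with $\mathbb A$, so that $u=1$. For $c$ near 1, $M_c$ commutes with all the generators, and so is multiplication by $c$.

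Now let $L=L_{a,b}$ be arbitrary. For $c$ near 1, the points $b,Lb,cb,L(cb)$ lie in $C^\circ$. Thus $L$ commutes with multiplication by all such $c$, and so $L\in\mathbb A$. Taking $a=1$ shows that $b$ is invertible. In general, $L=a/b$. We have proved that, on $C^\circ\times C^\circ$,
$$\Phi(a,b)=\Phi(a',b')\quad\text{iff}\quad a/b=a'/b'.\tag{5}$$

*Step 3: Every $v\in C$ is invertible.* For $\epsilon>0$, the points $v+2\epsilon$ and $v+\epsilon$ lie in $C^\circ$. As $\epsilon\to0$,
$$\Phi(v+2\epsilon,v+\epsilon)\to\Phi(v,v)=\Phi(1,1).$$
By invariance of domain, $\Phi(\cdot,1)$ maps $C^\circ$ homeomorphically onto an open set. By (5), therefore, $v+2\epsilon=r_\epsilon(v+\epsilon)$ with $r_\epsilon\to1$. If $vz=0$, this gives $2z=r_\epsilon z$, so $z=0$. Thus multiplication by $v$ is injective, and $v$ is invertible.

*Step 4: The boundary.* If $v,cv\in C$ and $c\in C^\circ$, then
$$\Phi(cv,v)=\lim_{\epsilon\to0}\Phi(cv+\epsilon c,\,v+\epsilon)=\Phi(c,1).\tag{6}$$

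Let $a,b,a',b'\in C$, and suppose that $a/b=a'/b'$. Let $(a_s,b_s)$ traverse the segment between the two pairs. For $t$ near $s$, we have $a_t/a_s=b_t/b_s\in C^\circ$. By (6) and (4), $\Phi(a_s,b_s)$ is locally constant in $s$, and hence constant.

Conversely, suppose that $\Phi(a,b)=\Phi(a',b')$. Convexity of the level set and (4) give $\Phi(a+\epsilon a',a)=\Phi(b+\epsilon b',b)$. For small $\epsilon$, (6) and injectivity give $a'/a=b'/b$. Thus (5) holds on $C\times C$.

Finally, injectivity and negation show that $\Phi(a,b)=\bot$ iff $a=0$, and that $\Phi(a,b)=\top$ iff $b=0$. In all cases, then, $\Phi(a,b)$ determines and is determined by $a/(a+b)$. ∎

**Proof of Theorem 4.4:** By Lemma 3.2, Theorem 4.1 applies. Sign transfers to the following two rules, valid whenever all the terms are defined:
$$\Phi(a,b)\bowtie\Phi(c,d)\quad\text{implies}\quad\Phi(a,b)\bowtie\Phi(a+c,b+d)\bowtie\Phi(c,d),\tag{7}$$
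$$\Phi(a,b)\bowtie\Phi(c,d)\quad\text{iff}\quad\Phi(a,c)\bowtie\Phi(b,d).\tag{8}$$
Suppose that $\Phi(a,b)=\Phi(c,d)$. Then (8) gives $\Phi(b,d)=\Phi(a,c)$, and then $\Phi(b,a)=\Phi(d,c)$. If $a+c=0$ or $b+d=0$, this conclusion is trivial. Thus Pl has a negation.

Let $d_0=\Phi(u,u)$. On $C\cup\{0\}$, write $a\succeq a'$ if $\Phi(a,u)\ge\Phi(a',u)$. By negation and (3), this is a partial order. If $a+a'\ne0$, then (8) gives
$$a\succeq a'\quad\text{iff}\quad\Phi(a,a')\ge d_0\quad\text{iff}\quad\Phi(a',a)\le d_0.\tag{9}$$
Hence $\succeq$ is preserved by scaling. Since $\Phi(c,c)=d_0$, (7) shows that it is preserved by adding $c$ to both sides. It is cancellative by the argument of Step 1 of Theorem 4.1, because the order on $D$ is closed.

It follows that $Q=\{a-a':a\succeq a'\}$ is a convex cone, and that $a\succeq a'$ iff $a-a'\in Q$. The cone contains $C$ and contains no line. It is closed, since a small $x$ belongs to $Q$ iff $\Phi(u+x,u)\ge d_0$.

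Now suppose that $a+b=a'+b'=v\in C$. I claim that $\Phi(a,b)\ge\Phi(a',b')$ iff $a-a'\in Q$. We may assume that $a\ne a'$. By (8), the inequality is equivalent to $\Phi(a,a')\ge\Phi(b,b')$. If this holds, (7) gives $\Phi(a,a')\ge\Phi(v,v)=d_0$, so $a-a'\in Q$. Conversely, if $a-a'=b'-b\in Q$, then (9) gives $\Phi(a,a')\ge d_0\ge\Phi(b,b')$.

Let $\mathcal P$ consist of the measures $\ell\circ m$, where $\ell$ is linear, $\ell(u)=1$, and $\ell$ is strictly positive on $Q-\{0\}$. Since $Q$ is closed and contains no line, $x\in Q$ iff $\ell(x)\ge0$ for all such $\ell$. The theorem follows from the claim. ∎

**Proof of Theorem 4.5:** Sign holds for $\mathrm{Pl}_{\mathcal P}$ and is preserved by isomorphism. Conversely, assume Sign. We then have both the algebra $\mathbb A$ of Theorem 4.3 and the cone $Q$ of Theorem 4.4.

*Step 1: The algebra is $\mathbb R^k$.* For $c\in C^\circ$, $x\in Q$, and small $\epsilon>0$,
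$$\Phi(c(1+\epsilon x),c)=\Phi(1+\epsilon x,1)\ge d_0.$$
Thus $cx\in Q$. For every $y\in\mathbb A$, we have $\exp(y)=\exp(y/N)^N$, with $\exp(y/N)\in C^\circ$ for large $N$. Hence $\exp(y)Q\subseteq Q$.

If $y^2=0$, then $1+ty\in Q$ for all real $t$. Since $Q$ is closed, $\pm y\in Q$, so $y=0$. Thus $\mathbb A$ has no nonzero nilpotents. A finite-dimensional commutative real algebra with this property is a product of copies of $\mathbb R$ and $\mathbb C$.

Let $e$ be the unit of one factor. Since $e=\lim_{t\to\infty}\exp(-t(1-e))$, we have $eQ\subseteq Q$, and in particular $e\in Q$. If the factor were $\mathbb C$, we would also have $-e=\exp(i\pi e)e\in Q$, which is impossible. So $\mathbb A=\mathbb R^k$.

The cone $Q$ contains the coordinate vectors, is preserved by the coordinate projections, and contains no line. It is therefore the nonnegative orthant. The coordinates of $m$ are thus $k$ linearly independent probability measures. They are positive on non-null events, because the elements of $C$ are invertible. Call this set of measures $\mathcal P$.

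*Step 2: The order.* For $a,b,c,d\in C$, I show that
$$\Phi(a,b)\ge\Phi(c,d)\quad\text{iff}\quad ad-bc\in Q.\tag{10}$$
If $a/c$ and $b/d$ lie in $C^\circ$, then by (8) and (6) the left side is equivalent to $\Phi(a/c,1)\ge\Phi(b/d,1)$. This says that $a/c-b/d\in Q$. Thus (10) holds for nearby pairs.

In general, put $(a_s,b_s)=(1-s)(c,d)+s(a,b)$. Then
$$a_tb_s-b_ta_s=(t-s)(ad-bc).$$
If the left side of (10) holds, (7) gives $\Phi(a_s,b_s)\ge\Phi(c,d)$. Taking $s$ small gives $ad-bc\in Q$. For the converse, subdivide the segment finely, apply the nearby case to consecutive points, and use transitivity.

Pairs with a zero entry give exactly the least and greatest values, in both Pl and $\mathrm{Pl}_{\mathcal P}$. The two measures are therefore isomorphic.

*Step 3: Uniqueness.* Suppose that Pl is also isomorphic to $\mathrm{Pl}_{\mathcal P'}$, and let $\nu\in\mathcal P'$. Then $m(U)$ determines $\nu(U)$. By Cont3 and Lyapunov's theorem, the range of $(m,\nu)$ is convex. It contains 0 and, being a graph, has no interior, so it lies in a hyperplane through 0. Since the coordinates of $m$ are linearly independent, $\nu=\ell\circ m$ for a linear $\ell$ with $\ell(1)=1$.

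For $x$ and $y$ near 1 and small $\epsilon$, Lemma A.4(d) provides disjoint events with $m$-values $\epsilon xy,\epsilon y,\epsilon x,\epsilon$. Since $\Phi(xy,y)=\Phi(x,1)$, the isomorphism gives $\ell(xy)=\ell(x)\ell(y)$. By bilinearity, this holds for all $x$ and $y$. Hence $\ell$ is a unital algebra homomorphism, and so is a coordinate projection. Thus $\mathcal P'\subseteq\mathcal P$.

The range of $m$ has nonempty interior, so no proper subset of the coordinates determines $m(U)$. Therefore $\mathcal P'=\mathcal P$. ∎
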